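\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Fh}{\widehat F}
\newcommand{\ph}{\widehat\pi}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\title{Proving the Robustness of Intrinsic Fear\\ with Optimistic Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent penalized by a learned danger classifier inherits that classifier's mistakes. Lipton et al.\ bound the resulting loss of return when the classifier minimizes empirical risk and the agent plans with a reduced discount factor. Their statement does not specify the minimizer, and we show that it is false for an arbitrary one. For a suitably chosen minimizer, we prove their bound, and its extension to a drifting policy, in three short steps. The proof uses neither value iteration nor learning theory, and the bound holds for every sample. We also give a self-contained proof of the same rate for a fixed sampling distribution that covers the relevant states.
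\end{abstract}

\section{Introduction}

A learned penalty is a cheap way to steer a reinforcement learner away from catastrophes. In the \emph{intrinsic fear} method of Lipton et al.~\cite{lipton}, a classifier marks states as dangerous, and the agent pays $\lambda$ at each marked state. The classifier is fitted to finitely many examples, so \emph{how much return do its mistakes cost?}

The main theorem of \cite{lipton}, their Theorem~2, gives an answer. Let the classifier minimize empirical risk on $N$ samples over a class of VC dimension $d$. Let the agent plan with discount $\beta=\gamma_{plan}$, at most the true discount $\gamma$. The theorem says that, with probability at least $1-\delta$, the loss is
\begin{equation}\label{eq:target}
\cL=\mathcal O\big(\lambda\kappa\,\varepsilon_N+(1-\kappa)\big),
\qquad \kappa=\frac{1-\gamma}{1-\beta},\qquad
\varepsilon_N=\frac{d+\ln(1/\delta)}{N}.
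\end{equation}
Here $1-\kappa=(\gamma-\beta)/(1-\beta)$. Their proof decomposes the value gap twice, unrolls value iteration for two reward functions, and quotes Hanneke's optimal PAC bound~\cite{hanneke}. It treats the sample as drawn from the visitation distribution of the policy being evaluated. Their appendix lets an earlier policy collect the sample, at the price of a \emph{drift} term: the $L^1$ distance between the two visitation distributions.

The statement leaves open which empirical risk minimizer is meant. Read as a claim about every minimizer, it is false, even in a two-state environment (Section~\ref{sec:env}). We therefore do not prove that reading.

\textbf{In this paper}, we specify the minimizer, and the choice makes the proof short. First, under the sampling scheme of \cite{lipton}, an optimistic minimizer satisfies \eqref{eq:target} and its drift extension, with no dependence on $d$ or $\delta$ (Theorem~\ref{thm:main}). The classification error never has to be estimated. Second, a two-line variant covers every classifier for which the original argument is valid. It also yields \eqref{eq:target} without drift for a fixed covering distribution (Theorem~\ref{thm:cover}). No proof below relies on a cited result.

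\section{Intrinsic fear}\label{sec:setup}

Fix an MDP $M=(\cS,\mathcal A,\mathcal T,\mathcal R,\gamma)$, finite or continuous, and a fear factor $\lambda>0$. A \emph{fear model} $h:\cS\to[0,1]$ changes the reward to $\mathcal R(s,a)-\lambda h(s)$. Let $V^\pi_{h,\beta}$ be the value of policy $\pi$ for this reward and discount $\beta$, and put
\[
v_h^\pi=(1-\beta)V^\pi_{h,\beta},\qquad v_h=\sup_\pi v_h^\pi .
\]
As in \cite{lipton}, we assume throughout that optimal stationary policies exist and that the functions and selections involved are measurable. Let $\pi_h$ be any stationary policy attaining $v_h$. We write $\mu(f)$ for $\int f\,d\mu$, and $\|\cdot\|_1$ for the total variation norm, normalized as the $L^1$ norm of a density.

Let $F$ be the true fear model and $\Fh$ the learned one. The agent follows $\ph=\pi_{\Fh}$, whose visitation distribution is $\omega$. For $0\le\beta\le\gamma<1$, and $\pi^\circ$ optimal for $(F,\gamma)$, the loss in \eqref{eq:target} is
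\[
\cL=(1-\gamma)\,\omega\big(V^{\pi^\circ}_{F,\gamma}-V^{\ph}_{F,\gamma}\big).
\]

The proof in \cite{lipton} relies on several conventions, which we make explicit.
\begin{itemize}
\item The class $\cF$ is binary and contains $F$, as the PAC bound quoted there requires. The samples $x_1,\dots,x_N$ are drawn independently from a distribution $\mu$ and labeled by $F$. Hence the set $\cE\subseteq\cF$ of empirical risk minimizers contains $F$. We take $d\ge1$, since $d=0$ forces $\Fh=F$.
\item The penalized reward $\mathcal R-\lambda F$ lies in an interval of length $B$. The proof in \cite{lipton} places it in $[0,1]$, so $B=1$ there. If one assumes only $0\le\mathcal R\le1$, then $B=1+\lambda$ works.
\item In Theorem~\ref{thm:main}, ``visitation distribution'' means the long-run one, so $\omega$ is stationary for $\ph$. This is the reading under which \cite{lipton} can drop the transition operator of $\ph$ inside an $\omega$-integral. Theorem~\ref{thm:cover} allows any distribution $\omega$.
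\end{itemize}
The theorem of \cite{lipton} concerns the case $\mu=\omega$. In their appendix, $\mu$ is the visitation distribution of the previous policy.

\begin{definition}
Put $G_h=v_h+\lambda h$. An empirical risk minimizer $\Fh\in\cE$ is \emph{optimistic} if
\[
\mu(G_{\Fh})\ \ge\ \sup_{h\in\cE}\mu(G_h)-\lambda/N .
\]
\end{definition}

Such a minimizer always exists, because the supremum is finite. The rule uses the given MDP, the distribution $\mu$ and the labeled sample, and nothing else about $F$. When $\mu$ is stationary for a data-collecting policy, the rule picks the minimizer under which that policy has the most room to improve.

\section{Analysis}

The first theorem of \cite{lipton} concerns a perfect classifier. We record it, with their argument condensed, for completeness. For $\gamma\in[0,1]$, let $\eta_M(\pi)$ and $\eta_{M,F}(\pi)$ be the normalized returns without and with the penalty (long-run averages if $\gamma=1$). They differ by $\lambda$ times the correspondingly weighted fraction of time that $\pi$ spends in the danger zone $\{F=1\}$.

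\begin{theorem}[\cite{lipton}]
Let $\pi^*$ maximize $\eta_M$ and let $\tilde\pi$ maximize $\eta_{M,F}$. If $\pi^*$ spends a fraction at most $\epsilon$ of its time in the danger zone, then $\eta_M(\pi^*)\ge\eta_M(\tilde\pi)\ge\eta_{M,F}(\tilde\pi)\ge\eta_M(\pi^*)-\lambda\epsilon$.
\end{theorem}
\begin{proof}
The first inequality is the optimality of $\pi^*$, and the second holds because $F\ge0$. Finally, $\eta_{M,F}(\tilde\pi)\ge\eta_{M,F}(\pi^*)\ge\eta_M(\pi^*)-\lambda\epsilon$.
\end{proof}

We now turn to the learned classifier and the main theorem.

\begin{theorem}\label{thm:main}
Let $0\le\beta\le\gamma<1$, and let $\Fh$ be an optimistic empirical risk minimizer. For every sample,
\[
\cL\ \le\ \frac{\lambda\kappa}{N}+B(1-\kappa)+2\lambda\kappa\,\|\omega-\mu\|_1 .
\]
\end{theorem}

\begin{proof}
\emph{Horizon.} Start both $\pi^\circ$ and $\ph$ from $\omega$. Let $\Delta_t\le B$ be the expected $F$-penalized reward of $\pi^\circ$ at time $t$ minus that of $\ph$. Since $\gamma^t\Delta_t\le\beta^t\Delta_t+(\gamma^t-\beta^t)B$ and $v_F^{\pi^\circ}\le v_F$,
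\begin{equation}\label{eq:horizon}
\cL=(1-\gamma)\sum_{t\ge0}\gamma^t\Delta_t\ \le\ \kappa\,\omega\big(v_F-v_F^{\ph}\big)+B(1-\kappa).
\end{equation}

\emph{Stationarity.} Under $\ph$, the state has law $\omega$ at every time. Exchanging the penalty $\Fh$ for $F$ therefore gives $\omega(v_F^{\ph})=\omega(v_{\Fh})+\lambda\,\omega(\Fh-F)$, that is,
\[
\omega\big(v_F-v_F^{\ph}\big)=\omega(D),\qquad\text{where } D=G_F-G_{\Fh}.
\]

\emph{Optimism.} Since $F\in\cE$, we have $\mu(D)\le\lambda/N$. The two penalties differ by at most $\lambda$, so $|v_F-v_{\Fh}|\le\lambda$ and $|D|\le2\lambda$. Hence $\omega(D)\le\lambda/N+2\lambda\|\omega-\mu\|_1$. Substitute this into \eqref{eq:horizon}.
\end{proof}

Because $1/N\le\varepsilon_N$, the case $\mu=\omega$, $B=1$ is \eqref{eq:target}, with constant $1$ and probability $1$. For general $\mu$, the last term is at most twice the drift term $\frac{\lambda}{1-\beta}\|\omega-\mu\|_1$ of the appendix of \cite{lipton}. The term $\lambda\kappa/N$ is only an optimization tolerance, and disappears for an exact maximizer.

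Like the original, Theorem~\ref{thm:main} is informative only when the drift is small, and it does not promise that this happens. The next result has no drift term and does not need stationarity. Let
\[
\nu^\pi=(1-\beta)\sum_{t\ge0}\beta^t\,\Pr(s_t\in\cdot\mid s_0\sim\omega,\ \pi),
\qquad \sigma=\nu^{\pi_F}-\nu^{\ph}.
\]

\begin{theorem}\label{thm:cover}
Let $0\le\beta\le\gamma<1$, and let $\omega$ be any distribution, possibly depending on the sample.
\begin{enumerate}
\item[(a)] Every fear model $\Fh$ satisfies $\cL\le\lambda\kappa\,\sigma(\Fh-F)+B(1-\kappa)$.
\item[(b)] Let $\Fh\in\cE$ be the minimizer constructed in the appendix. With probability at least $1-\delta$, for every $C$ such that $|\sigma|\le C\mu$,
\[
\cL\le17\,C\lambda\kappa\,\varepsilon_N+B(1-\kappa).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:horizon} holds for any $\omega$ and $\Fh$. Every policy satisfies $\omega(v_F^\pi)=\omega(v_{\Fh}^\pi)+\lambda\nu^\pi(\Fh-F)$. Subtract the case $\pi=\ph$ from the case $\pi=\pi_F$ and use $v_{\Fh}^{\pi_F}\le v_{\Fh}^{\ph}$. This gives $\omega(v_F-v_F^{\ph})\le\lambda\sigma(\Fh-F)$, and (a) follows. For (b), Lemma~\ref{lem:learn} in the appendix gives $\sigma(\Fh-F)\le C\mu(|\Fh-F|)\le17C\varepsilon_N$.
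\end{proof}

Part (a) contains the original argument. That argument ends by asserting that the error $|\Fh-F|$, propagated from $\omega$ along $\pi_F$ and along $\ph$, has mean $\mathcal O(\varepsilon_N)$. Whenever this assertion is true, (a) gives \eqref{eq:target}, whichever minimizer was chosen.

The coverage condition $|\sigma|\le C\mu$ holds whenever $\mathcal T(\cdot\mid s,a)\le C\mu$ for all $s,a$, because the terms with $t=0$ cancel in $\sigma$. In particular, it holds in every finite MDP in which $\mu$ has full support, with $C=1/\min_s\mu(\{s\})$.

\section{Environments}\label{sec:env}

Three small environments show why the qualifications above are needed. In the first two, $\lambda=B=d=1$ and $\beta=\gamma\in(0,1)$, so \eqref{eq:target} would give $\cL=\mathcal O(1/N)$ for fixed $\delta$.

\paragraph{Two Rooms}
The states and actions are $0$ and $1$, action $a$ leads to state $a$, and $\mathcal R(s,a)=(1+s)/2$. The class consists of $h_0\equiv0$ and $h_1(s)=s$. A planner using $h_0$ always moves to room $1$, and a planner using $h_1$ always moves to room $0$. Using the wrong model costs $1/2$ at each time $t\ge1$, so $\cL=\gamma/2$.

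Let $\mu$ be the point mass at room $0$, so that both models minimize empirical risk. If $F=h_0$ and $\Fh=h_1$, then $\omega=\mu$, and yet $\cL=\gamma/2$ for every $N$. Thus \eqref{eq:target} fails for an arbitrary minimizer, even without drift. The step of \cite{lipton} that breaks is the propagation of the error along $\pi_F$, which enters a room that $\omega$ never sees.

Moreover, the sample is the same whether $F=h_0$ or $F=h_1$. Every selection rule therefore errs with probability at least $1/2$ for one of them. So some condition on $\mu$, such as small drift or coverage, is unavoidable.

\paragraph{Many Rooms}
Coverage does not rescue an arbitrary minimizer either. Take copies $x=1,2,\dots$ of Two Rooms. The agent starts in copy $x$ with probability $p_x=1/(x(x+1))$ and never leaves it. Let $\mu$ give mass $p_x/2$ to each room of copy $x$, so that $C=2$ works. Let $\cF$ consist of $F\equiv0$ and the indicators of the single states $(x,1)$.

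Put $m=\lceil2\sqrt{N/\ln N}\,\rceil$, and let $Z$ count the unsampled states $(x,1)$ with $m\le x<2m$. Each is unsampled with probability at least $(1-\frac1{2m^2})^N\ge e^{-N/m^2}\ge N^{-1/4}$. These events are pairwise negatively correlated, since $1-u-u'\le(1-u)(1-u')$. Chebyshev's inequality gives $\Pr(Z=0)\le1/\mathbb EZ\le N^{1/4}/m\to0$. The indicator of such an unsampled state minimizes empirical risk, and its loss is
\[
\cL=\frac{\gamma p_x}{2}\ \ge\ \frac{\gamma}{8m^2}\ \sim\ \frac{\gamma\ln N}{32N}.
\]
This does not conflict with \cite{hanneke}, whose bound is for a particular majority vote.

\paragraph{Bait}
In Two Rooms, change the reward to $\mathcal R(s,a)=a$. Take $F=\Fh=h_1$, $\beta=0$ and any $\lambda$. The agent stays in room $1$ and has normalized return $1-\lambda$, while leaving for good earns $-(1-\gamma)\lambda$. Hence $\cL\ge\gamma\lambda-1$, although $1-\kappa=\gamma$. If only the unpenalized reward is normalized, the factor $B$ cannot be replaced by a constant independent of $\lambda$.

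\section{Related work}

The problem and the bound \eqref{eq:target} are due to Lipton et al.~\cite{lipton}. The cost of a reduced discount was bounded by Petrik and Scherrer~\cite{petrik} and by Jiang et al.~\cite{jiang}. Our \eqref{eq:horizon} is a one-line form of that comparison, which \cite{lipton} also uses. Theorem~\ref{thm:cover}(a) is the standard comparison of two rewards through occupancy measures, and $C$ is a concentrability coefficient in the sense of Munos~\cite{munos}.

Two Rooms is an instance of the closed-loop identification problem of Borkar and Varaiya~\cite{borkar}. The remedy of favoring models with high optimal value is due to Kumar and Becker~\cite{kumar}. Measuring that value against a reference policy, which is the role of the term $\lambda h$ in $G_h$, appears with pessimism in \cite{cheng,armor} and with optimism in \cite{cen}.

Hanneke~\cite{hanneke} first attained the rate $\varepsilon_N$ in classification. Aden-Ali et al.~\cite{aden} and Rawal and Zhivotovskiy~\cite{rawal} later gave shorter proofs. Our appendix condenses the argument of \cite{aden}, which builds on the one-inclusion predictor of Haussler, Littlestone and Warmuth~\cite{hlw}, and then projects onto $\cE$. We claim no new learning bound. Many Rooms places in an MDP the singleton example for worst-case minimizers, treated for instance by Hanneke and Xu~\cite{xu}.

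\paragraph{Key differences}
We know of no proof of \eqref{eq:target} later than \cite{lipton}. Substituting \cite{aden} or \cite{rawal} for \cite{hanneke} would shorten that argument, but it would still rest on an optimal PAC theorem and on the propagation step that fails in Two Rooms. The proof of Theorem~\ref{thm:main} needs neither. It writes the planning loss as $\omega(G_F-G_{\Fh})$, and the choice of minimizer controls this quantity directly.

\section{Conclusions}

Once ties are broken optimistically, the robustness bound for intrinsic fear follows from a split of the discount weights, stationarity, and the fact that the true model fits the data. Some tie-breaking rule is necessary. Both of our rules use the sampling distribution, and neither is claimed to be efficient. Like the analysis of \cite{lipton}, our results concern exact planning and give no guarantee for a trained deep Q-network.

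\appendix
\section*{A minimizer for Theorem~\ref{thm:cover}(b)}

This appendix follows \cite{hlw,aden}. It is not used in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:learn}
From $\mu$ and the labeled sample, one can select $\Fh\in\cE$ such that $\mu(|\Fh-F|)\le17\varepsilon_N$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{An ordering.} Join two binary vectors by an edge if they differ in exactly one coordinate. A set $U\subseteq\{0,1\}^n$ of VC dimension at most $d$ spans $e(U)\le d|U|$ edges. This is trivial if $n=0$ or $d=0$. Otherwise, delete the last coordinate. Let $U'$ be the image of $U$, and let $U''\subseteq U'$ consist of the vectors with two preimages. Then $|U|=|U'|+|U''|$, and $U''$ has VC dimension at most $d-1$. There are $|U''|$ edges along the last coordinate, and an edge of $U'$ lifts twice only if it lies in $U''$. By induction on $n$,
\[
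e(U)\le e(U')+e(U'')+|U''|\le d|U'|+(d-1)|U''|+|U''|=d|U|.
\]
So every nonempty subset of $U$ has a vertex of degree at most $2d$ within it. Removing such vertices one at a time orders $U$ so that each vector has at most $2d$ later neighbors. Fix such an order on the restriction $\cF|_X$ for each finite $X\subseteq\cS$.

\emph{Predictors.} Let $g_i(x)$ be the value at $x$ of the last element of $\cF|_{\{x_1,\dots,x_{i-1},x\}}$ that fits the first $i-1$ labels. Put $M_i=|g_i(x_i)-F(x_i)|$ and $q_i=\mu(|g_i-F|)$. Below, sums and products run over $N/2<i\le N$, so that $\sum1/i\le1$.

If $M_i=1$, then $x_i$ occurs only once among $x_1,\dots,x_i$, and the restriction of $F$ to these points has a later neighbor differing from it at $x_i$. Condition on the multiset $\{x_1,\dots,x_i\}$ and on $x_{i+1},\dots,x_N$. This fixes every $M_j$ with $j>i$, and by exchangeability $M_i=1$ has conditional probability at most $2d/i$. Removing factors in increasing order of $i$ gives
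\[
\mathbb E\prod2^{M_i}\le\prod(1+2d/i)\le e^{2d}.
\]
On the other hand, $\mathbb E[2^{-M_i}\mid x_1,\dots,x_{i-1}]=1-q_i/2\le e^{-q_i/2}$. Removing factors in decreasing order of $i$ gives
\[
\mathbb E\prod e^{q_i/2}\,2^{-M_i}\le1 .
\]
By Cauchy--Schwarz, $\mathbb E\exp(\frac14\sum q_i)\le e^d$. By Markov's inequality, $\sum q_i\le4N\varepsilon_N$ with probability at least $1-\delta$. On this event, the average $g$ of these $\lceil N/2\rceil$ predictors satisfies $\mu(|g-F|)\le8\varepsilon_N$.

\emph{Projection.} Choose $\Fh\in\cE$ minimizing $\mu(|\Fh-g|)$ to within $1/N$. Since $F\in\cE$, on the same event
\[
\mu(|\Fh-F|)\le2\mu(|g-F|)+1/N\le17\varepsilon_N. \qedhere
\]
\end{proof}

\end{document}
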